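\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\col}{col}

\title{Label-Free Moving Target Fencing for Second-Order Multi-Agent Systems
with Order-Optimal Tolerance to Byzantine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how many misbehaving agents a large label-free fence can tolerate. We consider $n$ healthy double integrators in $\RR^d$, $d\ge2$. They share a frame and a clock, know the position and the linear model of a moving target, start with a fixed clearance above the safe distance, and sense unlabelled positions within a short range. Among them are $f$ faulty agents, which move arbitrarily and cannot be recognized. A communication-free controller, independent of $n$ and $f$, brings the healthy agents to a rigid formation. They never collide with one another, with the target, or with a faulty agent that holds its position relative to the target. If $f+1\le c\,n^{1-1/d}$ for a small constant $c$, the convex hull of the healthy agents alone eventually contains the ball of radius $c\,n^{1/d}$ about the target. The exponent is optimal: from suitable initial states, $O(n^{1-1/d})$ faulty agents defeat every controller, even a centralized one that knows which agents are faulty. The proof rests on an isoperimetric estimate showing that, under the proposed controller, the faulty agents can detain only a constant multiple of the number of agents they could physically enclose.
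\end{abstract}

\section{Introduction}

A multi-agent system (MAS) fences a target when it keeps the target in the convex hull of its agents. The task arises in escort, surveillance and capture. Early controllers were label-fixed, in that each agent was assigned its neighbors and its place in the formation \cite{chen2010}. Label-free controllers dispense with this assignment. All agents run the same law, typically attraction to the target plus repulsion from nearby agents. Such laws were given for a stationary target in \cite{chen2019} and for a target of unknown constant velocity in \cite{kou2022}. Hu, Zhang and Shi \cite{hu2023} treated the target as an exosystem and proposed an internal-model controller for second-order agents and a harmonically moving planar target. More general target motions are considered in \cite{pan2024,lcss}.

A main reason for dropping the labels is fault tolerance, since any agent can take the place of any other. This is illustrated in \cite{hu2023} by a simulation in which one of four agents breaks down, and in \cite{hu2024} by simulations with breakdowns and obstacles. Fencing by attraction and repulsion in the presence of unexpected misbehaving agents is reported in \cite{lcss}. The containment of one hijacked agent whose collision-avoidance layer remains intact is studied in \cite{petruzziello2026}. To our knowledge, however, it is not known how many arbitrarily behaving, or Byzantine, agents a fence can tolerate. Freedom from labels does not by itself provide such tolerance. As shown in Section~\ref{sec:examples}, under the controller of \cite{hu2023} with short-range repulsion, a single faulty agent can hold off any number of healthy ones from an open set of initial states.

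Byzantine faults have been studied extensively in consensus \cite{leblanc2013} and in the gathering of point robots \cite{agmon2006,bouzid2009,frei2026}. There a faulty agent supplies false information but occupies no space. In a fence it is also an obstacle, and so is every healthy agent that waits behind it. Finite-size agents can form long chains and arches; indeed, locally jammed configurations of discs can be arbitrarily sparse \cite{kahle2012}. It is therefore unclear whether the harm done by $f$ faulty agents can be bounded in terms of $f$ at all.

We answer this question for $n$ healthy second-order agents in $\RR^d$, $d\ge2$. As in \cite{hu2023}, they use a common frame and know the position and the model of the target. In addition, they share a clock and start at least a distance $\ell$ from one another and from the target, where $\ell$ is any fixed number between the safe distance and the sensing range. The contributions are as follows.

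\begin{enumerate}
\item We design a label-free, communication-free controller for a target generated by an arbitrary linear exosystem. The healthy agents converge to a rigid formation whatever the faulty ones do. They avoid one another, the target, and faulty agents that hold station relative to the target. They fence the target with a margin of order $n^{1/d}$ whenever $f+1\le c\,n^{1-1/d}$ (Theorem~\ref{thm:main}).

\item We prove that no controller tolerates more than $C\,n^{1-1/d}$ faulty agents. For deterministic controllers with bounded sensing range that converge to a formation, the same bound holds even if the faults occur after the formation has settled and no faulty agent obstructs anyone (Theorem~\ref{thm:lower}).
\end{enumerate}

Thus, for large $f$, the number of healthy agents needed to withstand $f$ faulty ones is of order $f^2$ in the plane and of order $f^{3/2}$ in space. The result is a scaling law, and the constant $c$ that we obtain is very small.

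The main difficulty is to rule out large jams by a rule that sees only nearest neighbors. Our agents do not push one another. Each makes short hops to free positions that are closer to the target, much as in deposition models for hard spheres \cite{bennett1972}. We show that an agent on a steep side or on the underside of a crowd can always hop, unless another hop, a faulty agent or the target is nearby. This becomes a condition on the boundary normal of a union of balls around the agents, a set familiar from alpha shapes \cite{edelsbrunner1983}. An isoperimetric iteration of De Giorgi type then confines the set near the target, and transport along logarithmic spirals spreads it to every side.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} presents the controller and its analysis. Section~\ref{sec:examples} gives worst-case examples that establish optimality, and Section~\ref{sec:conclusion} concludes.

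We write $\|\cdot\|$ for the Euclidean and the induced norm, $a\cdot b$ for the inner product, and $B(p,s)$ for the open ball of radius $s$ about $p$. Lebesgue measure is denoted by $\vol$, the volume of the unit ball by $\omega$, and cardinality by $\#$.

\section{Problem Formulation}\label{sec:problem}

Fix a dimension $d\ge2$ and three lengths $0<r<\ell<R$: the safe distance, the initial separation and the sensing range. The \emph{healthy} agents, which are those that never fail, are indexed by $\cV=\{1,\dots,n\}$ and obey
\begin{equation}\label{eq:agent}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\RR^d .
\end{equation}
The target position $x_0$ is generated by
\begin{equation}\label{eq:target}
\dot\sigma=S\sigma,\qquad x_0=F\sigma ,
\end{equation}
where $S$ is a square matrix of any size, with no restriction on its spectrum. Let $v_0:=\dot x_0$ and $e_i:=x_i-x_0$.

Every other agent is called \emph{faulty}. Let $Y(t)\subset\RR^d$ be the finite set of positions, relative to the target, of the faulty agents present at time $t$. No dynamics or speed limit is imposed on them. They may collude, know the entire state, imitate healthy agents for a while, and enter or leave the workspace. An agent that breaks down and is removed simply disappears from $Y(t)$.

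A healthy agent $i$ has access to $t$, $x_i$, $v_i$, $x_0$ and the unlabelled set
\begin{equation}\label{eq:neighbors}
\cN_i(t):=\big\{y\in\{e_j(t):j\in\cV,\ j\ne i\}\cup Y(t)\ :\ \|y-e_i(t)\|\le R\big\}.
\end{equation}
It does not know $n$, the number of faulty agents, or which of its neighbors are faulty.

A faulty agent with relative position $y(\cdot)$ is said to \emph{hold station} on $[s,t]$ if it is present on this interval and $\|y(t')-y(t'')\|\le(\ell-r)/2$ for all $t',t''\in[s,t]$. The next definition adapts that of \cite{chen2019,hu2023} to faulty teams.

\begin{definition}[Resilient rigid-formation fencing]\label{def:fence}
The healthy agents achieve resilient rigid-formation fencing if the following claims hold.
\begin{itemize}
\item[1)] For all sufficiently large $t$, the point $x_0(t)$ is in the interior of the convex hull of $\{x_i(t):i\in\cV\}$.
\item[2)] For every $i\in\cV$, $e_i(t)$ converges to a constant vector $e_i^*$, and $v_i(t)-v_0(t)\to0$.
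\item[3)] $\|e_i(t)-e_j(t)\|>r$ and $\|e_i(t)\|>r$ for all $t\ge0$ and all $i\ne j$ in $\cV$.
\item[4)] If a faulty agent holds station on $[s,t]$ and $\|y(s)-e_i(s)\|\ge\ell$, then $\|y(t)-e_i(t)\|>r$.
\end{itemize}
\end{definition}

Only healthy agents count in Claim~1). To quantify it, we say that the target is \emph{fenced with depth $m$ and margin $\lambda$} at time $t$ if
\begin{equation}\label{eq:depth}
\#\{i\in\cV: a\cdot e_i(t)\ge\lambda\}\ge m\qquad\text{for every unit vector }a .
\end{equation}
For $m,\lambda>0$, the separation theorem shows that the convex hull then contains $B(x_0(t),\lambda)$. It still does so after fewer than $m$ healthy agents are deleted.

\begin{remark}\label{rem:ramming}
Claim~4) lets a faulty agent avoid contact by holding station whenever a healthy agent is closer than $\ell$. It gives no protection against a faulty agent that rams the formation or drifts through it. No controller can avoid all moving faulty agents. Indeed, a bounded number of them can be placed on the sphere of radius $\ell$ about a healthy agent so that every point of the sphere is within $r$ of one of them. Shrinking this configuration, however slowly, forces a contact.
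\end{remark}

\noindent\textbf{Problem 1.} Find one controller, run by every healthy agent and using only the information above, that achieves Claims 1)--4) against as many faulty agents as possible.

\section{Main Results}\label{sec:main}

Set
\begin{equation}\label{eq:param}
h:=\tfrac14\min\{\ell-r,\ R-\ell\},\qquad
\theta:=\frac{h}{128\,\ell},\qquad
\eps:=\theta h .
\end{equation}
Then $h<\ell/4$ and $\theta<1/512$. Fix a finite ordered subset $\cU$ of the closed unit ball such that every point of that ball is within $\theta$ of $\cU$. Fix any $\tau>0$ and let $t_k:=k\tau$.

To keep nearby agents from moving simultaneously, we use a standard periodic coloring of space. Let $b:=\lceil4\sqrt d\,\rceil+1$ and $M:=b^d$. For $p=(p^{(1)},\dots,p^{(d)})$ put
\[
\col(p):=\sum_{j=1}^d b^{\,j-1}\Big(\big\lfloor 2\sqrt d\,p^{(j)}/\ell\big\rfloor \bmod b\Big)\in\{0,\dots,M-1\}.
\]
Two points of the same color either lie in one cube of side $\ell/(2\sqrt d)$, or differ in some coordinate by more than $(b-1)\ell/(2\sqrt d)$. Hence
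\begin{equation}\label{eq:color}
\col(p)=\col(p')\quad\Longrightarrow\quad \|p-p'\|<\ell/2\ \ \text{or}\ \ \|p-p'\|>2\ell .
\end{equation}

The controller has two layers. In the upper layer, agent $i$ stores an \emph{anchor} $p_i^k\in\RR^d$, with $p_i^0:=e_i(0)$. The agent is \emph{active} at $t_k$ if $\col(p_i^k)\equiv k\pmod M$. A point $q=p_i^k+hw$ with $w\in\cU$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
\ell\le\|q\|\le\|p_i^k\|-\eps
\qquad\text{and}\qquad
\|q-y\|\ge\ell\ \ \text{for all }y\in\cN_i(t_k).
\end{equation}
At time $t_k$ the anchor is updated by
\begin{equation}\label{eq:hop}
p_i^{k+1}:=
\begin{cases}
\text{the first admissible point}, &\text{if $i$ is active and one exists},\\
p_i^k, &\text{otherwise}.
\end{cases}
\end{equation}
In the first case, agent $i$ \emph{hops} from $p_i^k$ to $p_i^{k+1}$. With $\chi(s):=10s^3-15s^4+6s^5$, which increases from $0$ to $1$ on $[0,1]$, the anchors define the $C^2$ reference
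\[
p_i(t):=p_i^k+\chi\Big(\frac{t-t_k}{\tau}\Big)\big(p_i^{k+1}-p_i^k\big),\qquad t\in[t_k,t_{k+1}].
\]

The lower layer ties the agent to this reference. With $z_i:=e_i-p_i(t)$, it is
\begin{equation}\label{eq:control}
\begin{aligned}
u_i&=FS^2\hat\sigma_i+\ddot p_i-\big(v_i-FS\hat\sigma_i-\dot p_i\big)-\frac{z_i}{\eps^2-\|z_i\|^2},\\
\dot{\hat\sigma}_i&=S\hat\sigma_i+L(x_0-F\hat\sigma_i),
\end{aligned}
\end{equation}
where $S-LF$ is Hurwitz and $\hat\sigma_i(0)$ is arbitrary.

\begin{remark}
The law \eqref{eq:hop}, \eqref{eq:control} is the same for all agents and assigns no place to any of them. Colors belong to positions, so an agent changes color as it moves. As in \cite{hu2023}, each agent carries a copy of the exosystem and measures only the position of the target. The last term of $u_i$ is the gradient of a barrier Lyapunov function \cite{tee2009}. Unlike the repulsion in \cite{hu2023}, it acts between an agent and its own reference, so no force is passed from agent to agent.
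\end{remark}

Let $D:=\frac1n\sum_{i\in\cV}\|e_i(0)\|$. We will establish the following properties, with constants $c,C>0$ that depend only on $d,r,\ell,R$.

\begin{itemize}
\item[\textbf{P1}:] Claims 2)--4) of Definition~\ref{def:fence} hold.
\item[\textbf{P2}:] All but at most $C(f+1)^{d/(d-1)}$ healthy agents satisfy $\|e_i^*\|\le Cn^{1/d}$.
\item[\textbf{P3}:] The target is fenced with depth $cn$ and margin $cn^{1/d}$ at all times $t\ge T_f$ outside a bounded set of total length at most $C\tau n^{1/d}D$. In particular, Claim~1) holds.
\end{itemize}

The conditions used, which also define $f$ and $T_f$, are listed next.

\begin{itemize}
\item[\textbf{C1}:] $\|e_i(0)-e_j(0)\|\ge\ell$ and $\|e_i(0)\|\ge\ell$ for all $i\ne j$ in $\cV$.
\item[\textbf{C2}:] The pair $(F,S)$ is detectable and known to the healthy agents.
\item[\textbf{C3}:] There is $T_f\ge0$ such that at most $f$ faulty agents are present at each time $t\ge T_f$.
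\end{itemize}

\begin{remark}
Condition C1 replaces the requirement $\|e_i(0)-e_j(0)\|>r$ of \cite{hu2023} by a fixed clearance $\ell-r$, which may be as small as desired, and applies it to the target as well. The initial velocities are arbitrary, and no exceptional set of initial states is excluded. Condition C3 allows any finite number of agents to break down and be removed before $T_f$.
\end{remark}

We need two classical facts. Let $\Omega$ be a union of finitely many distinct open balls in $\RR^d$. Apart from a set of zero area, each point of $\partial\Omega$ lies on exactly one of their spheres. The outer unit normal $\nu$ of $\Omega$ at such a point is that of the corresponding ball.

\begin{lemma}[Gauss--Green formula and Sobolev inequality {\cite[Ch.~5]{evans}}]\label{lem:classical}
For every Lipschitz field $G:\RR^d\to\RR^d$ and every Lipschitz function $g:\RR^d\to[0,\infty)$,
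\begin{align}
\int_\Omega\dv G&=\int_{\partial\Omega}G\cdot\nu,\label{eq:gauss}\\
\Big(\int_\Omega g^{d/(d-1)}\Big)^{1-1/d}&\le\int_\Omega\|\nabla g\|+\int_{\partial\Omega}g .\label{eq:sobolev}
\end{align}
\end{lemma}

Inequality \eqref{eq:sobolev} is the Sobolev inequality for the function $g1_\Omega$ of bounded variation. Its sharp constant $1/(d\omega^{1/d})$ is less than one.

The analysis has three steps: safety and rigid formation, the shape of a waiting crowd, and an isoperimetric estimate. Step~1 consists of the next two lemmas.

\begin{lemma}\label{lem:tracking}
Under C2, for every behavior of the faulty agents, the closed-loop solution exists for all $t\ge0$ and satisfies
\[
\|z_i(t)\|<\eps,\qquad z_i(t)\to0,\qquad \dot z_i(t)\to0 .
\]
Moreover, $\|u_i-\dot v_0\|$ has a bound that depends only on the design parameters, $v_i(0)-v_0(0)$ and $\hat\sigma_i(0)-\sigma(0)$.
\end{lemma}

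\begin{proof}
The reference on $[t_k,t_{k+1}]$ is determined at time $t_k$. Whatever it is, \eqref{eq:agent}, \eqref{eq:target} and \eqref{eq:control} give
\begin{equation}\label{eq:z}
\ddot z_i=-\dot z_i-\frac{z_i}{\eps^2-\|z_i\|^2}+\gamma_i,\qquad
z_i(0)=0,\quad \dot z_i(0)=v_i(0)-v_0(0).
\end{equation}
Here $\gamma_i:=(FS^2+FS)(\hat\sigma_i-\sigma)$ and its derivative decay exponentially. The nonnegative function
\[
W_i:=\tfrac12\|\dot z_i\|^2-\tfrac12\log\big(1-\|z_i\|^2/\eps^2\big)
\]
satisfies $\dot W_i=-\|\dot z_i\|^2+\gamma_i\cdot\dot z_i\le-\frac12\|\dot z_i\|^2+\frac12\|\gamma_i\|^2$. Thus $W_i$ is bounded, the solution is global, $\sup_t\|z_i(t)\|<\eps$, and $\dot z_i$ is bounded and square integrable. By \eqref{eq:z}, the second and third derivatives of $z_i$ are bounded. Barbalat's lemma \cite{khalil} gives first $\dot z_i\to0$ and then $\ddot z_i\to0$, so \eqref{eq:z} yields $z_i\to0$. Finally, $u_i-\dot v_0=\ddot z_i+\ddot p_i$ and $\|\ddot p_i\|\le6h/\tau^2$.
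\end{proof}

\begin{lemma}\label{lem:safety}
Under C1 and C2, for every behavior of the faulty agents,
\begin{equation}\label{eq:separation}
\|p_i^k-p_j^k\|\ge\ell-\eps,\qquad \|p_i^k\|\ge\ell\qquad (k\ge0,\ i\ne j\in\cV).
\end{equation}
The healthy agents make at most $nD/\eps$ hops in total, and P1 holds.
\end{lemma}

\begin{proof}
Suppose that agent $i$ hops at $t_k$. An agent outside its sensing range is at distance more than $R-\eps-h>\ell$ from $p_i^{k+1}$. Together with \eqref{eq:admissible}, this shows that
\begin{equation}\label{eq:free}
\|p_i^{k+1}-y\|\ge\ell\qquad\text{for all }y\in\{e_j(t_k):j\ne i\}\cup Y(t_k).
\end{equation}

We prove \eqref{eq:separation} by induction. It holds for $k=0$ by C1, and \eqref{eq:admissible} preserves its second inequality. For the first, there is nothing to prove if neither $i$ nor $j$ hops at $t_k$. If only $i$ hops, use \eqref{eq:free} and $\|e_j(t_k)-p_j^k\|<\eps$. If both hop, their anchors have the same color and are at least $\ell-\eps>\ell/2$ apart. By \eqref{eq:color}, the new anchors are then more than $2\ell-2h>\ell$ apart.

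Each hop lowers $\sum_i\|p_i^k\|$ by at least $\eps$, which bounds the number of hops by $nD/\eps$. Every reference is therefore eventually constant, and Claim~2) follows from Lemma~\ref{lem:tracking}.

For $t\in[t_k,t_{k+1}]$ we have $\|e_i(t)-p_i^k\|<h+\eps$. Hence
\[
\|e_i(t)-e_j(t)\|>\ell-2h-3\eps>r,\qquad \|e_i(t)\|>\ell-h-\eps>r,
\]
which is Claim~3).

For Claim~4), suppose first that agent $i$ starts a hop in $[s,t]$, and let $t_k$ be the last such instant. Then $\|e_i(t)-p_i^{k+1}\|<h+\eps$, and \eqref{eq:free} gives $\|e_i(t)-y(t_k)\|>\ell-2h$. If it starts no hop in $[s,t]$, its reference stays in one segment of length at most $h$. Then $\|e_i(t)-e_i(s)\|<h+2\eps$, so $\|e_i(t)-y(s)\|>\ell-2h$. In both cases, since the faulty agent holds station,
\[
\|e_i(t)-y(t)\|>\ell-2h-(\ell-r)/2\ge r. \qedhere
\]
\end{proof}

Step~2 describes the configurations in which few agents hop. A \emph{cycle} is an interval $[t_{jM},t_{(j+1)M})$, $j=0,1,\dots$. For a given cycle, let $X$ be the set of the $n$ anchors at its beginning, and let $H$ be the number of hops made during it. Define
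\begin{equation}\label{eq:omega}
\rho:=\frac{4\ell^2}{h},\qquad \Omega:=\bigcup_{p\in X}B(p,\rho).
\end{equation}
The radius $\rho$ may be much larger than $R$. It appears only in the analysis.

\begin{lemma}\label{lem:normal}
Under C1--C3, there is $C_1=C_1(d,r,\ell,R)$ such that, for every cycle that begins at or after $T_f$,
\begin{equation}\label{eq:cone}
\nu(x)\cdot x\ge\theta\|x\|
\end{equation}
holds on $\partial\Omega$ outside a set of area at most $C_1(H+f+1)$.
\end{lemma}

\begin{proof}
Call $p\in X$ \emph{exceptional} if one of the following holds:
\begin{itemize}
\item $\|p\|\le128\ell$;
\item $p$ is within $2\ell$ of the start or the end of a hop made during the cycle;
\item $p$ is within $2\ell$ of $Y(t_k)$ for one of the $M$ instants $t_k$ in the cycle.
\end{itemize}
By \eqref{eq:separation}, the balls $B(p,\ell/4)$, $p\in X$, are disjoint. Comparing volumes shows that at most $513^d+9^d(2H+Mf)$ points are exceptional. Their spheres of radius $\rho$ have total area at most $C_1(H+f+1)$.

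It remains to prove \eqref{eq:cone} at a point $x=p+\rho\nu\in\partial\Omega$, where $p$ is not exceptional and $\|\nu\|=1$. It suffices to show that $\nu\cdot p>\theta\|p\|$, since then $\nu\cdot x>\theta\|p\|+\rho\ge\theta\|x\|$. Put $\hat p:=p/\|p\|$ and suppose, on the contrary, that $\nu\cdot\hat p\le\theta$.

The agent $i$ anchored at $p$ does not hop during the cycle, because its first hop would start at $p$. Its color is thus constant, and it is active at some instant $t_k$ of the cycle. We obtain a contradiction by exhibiting a point that is admissible at $t_k$.

Choose $w\in\cU$ within $\theta$ of $\frac12\nu-3\theta\hat p$, and put $q:=p+hw$ and $q^*:=p+\frac h2\nu$. Then
\[
w\cdot\hat p\le-\tfrac32\theta,\qquad \|q-q^*\|\le4\theta h=4\eps .
\]
Since $\|p\|>128\ell=h/\theta$, we have $\|q\|\ge\ell$ and
\[
\|q\|\le\|p\|+h\,w\cdot\hat p+\frac{h^2}{2\|p\|}\le\|p\|-\tfrac32\theta h+\tfrac12\theta h=\|p\|-\eps .
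\]
This is the first part of \eqref{eq:admissible}.

For the second part, consider a faulty agent, or a healthy agent that has already hopped in this cycle. As $p$ is not exceptional, such an agent is at distance more than $2\ell-\eps-h>\ell$ from $q$ at time $t_k$. Any other healthy agent $j\ne i$ still has its anchor $p'\in X\setminus\{p\}$. Put $\zeta:=p'-p$. Because $x\notin\Omega$, we have $\|\zeta-\rho\nu\|\ge\rho$, that is, $\nu\cdot\zeta\le\|\zeta\|^2/(2\rho)$. Now use $\|\zeta\|\ge\ell-\eps$, $h/(2\rho)=h^2/(8\ell^2)<1$ and $h^2=128\ell\eps$ to get
\begin{align*}
\|p'-q^*\|^2&=\|\zeta\|^2-h\,\nu\cdot\zeta+\frac{h^2}{4}
\ \ge\ (\ell-\eps)^2\Big(1-\frac{h^2}{8\ell^2}\Big)+\frac{h^2}{4}\\
&\ge\ell^2-2\ell\eps+\frac{h^2}{8}\ =\ \ell^2+14\ell\eps\ \ge\ (\ell+5\eps)^2 .
\end{align*}
Therefore $\|e_j(t_k)-q\|\ge(\ell+5\eps)-\eps-4\eps=\ell$. So $q$ is admissible and agent $i$ hops at $t_k$, a contradiction.
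\end{proof}

\begin{remark}
Think of the direction to the target as downward. Inequality \eqref{eq:cone} says that the crowd has no overhang and no vertical wall. The finite length of a hop is essential here. An agent in a slightly concave row may be unable to leave it without first approaching its two neighbors, but a hop of length about $h/2$ carries it past them. The clearance $\ell-r$ pays for this passage.
\end{remark}

Step~3 turns the local condition \eqref{eq:cone} into global information.

\begin{lemma}\label{lem:iso}
Let $\Omega\subset\RR^d$, $d\ge2$, be a finite union of open balls with volume $V>0$. Suppose that \eqref{eq:cone} holds on $\partial\Omega$ outside a set of area at most $\beta$, where $\beta>0$. Put
\[
K:=\frac{2^{d+1}(d+1)}{\theta},\qquad \mu:=\frac\pi\theta,\qquad \kappa:=\frac{e^{-d\mu}}{32\,d\mu K}.
\]
Then
\begin{equation}\label{eq:isoa}
\vol\big(\Omega\setminus B(0,KV^{1/d})\big)\le(K\beta)^{d/(d-1)} .
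\end{equation}
If moreover $\beta\le\kappa V^{1-1/d}$, then for every unit vector $a$,
\begin{equation}\label{eq:isob}
\vol\{x\in\Omega: a\cdot x\ge\kappa V^{1/d}\}\ge\kappa V .
\end{equation}
\end{lemma}

\begin{proof}
Let $U(s):=\vol(\Omega\setminus B(0,s))$. For $s\ge0$ and $\delta>0$, put
\[
g(x):=\min\big\{1,\ \max\{0,\|x\|-s\}/\delta\big\},\qquad G(x):=g(x)\frac{x}{\|x\|},\quad G(0):=0 .
\]
The field $G$ is Lipschitz and vanishes for $\|x\|\le s$. Since $g(x)\le\|x\|/\delta$, it satisfies $\dv G\le d/\delta$ almost everywhere. On $\partial\Omega$ we have $G\cdot\nu\ge\theta g$ where \eqref{eq:cone} holds, and $G\cdot\nu\ge\theta g-2$ elsewhere. Thus \eqref{eq:gauss} gives
\[
\theta\int_{\partial\Omega}g\le\frac{d}{\delta}\,U(s)+2\beta .
\]
Also $\int_\Omega\|\nabla g\|\le U(s)/\delta$, and $g=1$ outside $B(0,s+\delta)$. By \eqref{eq:sobolev},
\begin{equation}\label{eq:recursion}
U(s+\delta)^{1-1/d}\le\frac{d+1}{\theta\delta}\,U(s)+\frac{2\beta}{\theta}.
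\end{equation}

Define $V_j:=2^{-dj}V$, $s_0:=0$ and $s_{j+1}:=s_j+\frac12KV_j^{1/d}$. Then $s_j\le KV^{1/d}$ for all $j$, and $U(s_0)=V_0$. Let $j^*$ be the first index for which $2\beta/\theta>2^{-d}V_j^{1-1/d}$. If $j<j^*$ and $U(s_j)\le V_j$, then \eqref{eq:recursion} yields
\[
U(s_{j+1})^{1-1/d}\le2^{-d}V_j^{1-1/d}+2^{-d}V_j^{1-1/d}=V_{j+1}^{1-1/d}.
\]
By induction, $U(s_{j^*})\le V_{j^*}<(2^{d+1}\beta/\theta)^{d/(d-1)}$. This proves \eqref{eq:isoa}.

Condition \eqref{eq:cone} is invariant under dilation, so in proving \eqref{eq:isob} we may assume $V=1$ and $\beta\le\kappa$. Since $K\kappa\le\frac14$, \eqref{eq:isoa} gives $U(K)\le\frac14$. Also $\vol B(0,\frac14)\le2^{-d}\le\frac14$. Hence at least half of the volume of $\Omega$ lies in $\{\frac14\le\|x\|<K\}$. Every point of this shell has a coordinate of modulus at least $1/(4\sqrt d)$. So for one of the $2d$ signed coordinate vectors $a_0$, the set
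\[
E:=\Big\{x\in\Omega:\ \|x\|<K,\ \ a_0\cdot x\ge\frac1{4\sqrt d}\Big\}
\]
has volume at least $1/(4d)$.

We transport $E$ to the side $a$ along spirals. As $d\ge2$, there is a skew-symmetric matrix $J$ with $\|J\|\le\pi$ and $e^Ja_0=a$. Put $Q:=J-\mu I$, so that $e^{sQ}=e^{-\mu s}e^{sJ}$. Wherever \eqref{eq:cone} holds,
\begin{equation}\label{eq:inward}
\nu\cdot Qx\le\pi\|x\|-\mu\theta\|x\|=0 .
\end{equation}
Thus the flow of $\dot x=Qx$ has outward flux only through the exceptional part of $\partial\Omega$.

Let $\phi$ be smooth, with $0\le\phi\le1$ and support in $B(0,2K)$. For $s\in[0,1]$ put $\phi_s(x):=e^{d\mu s}\phi(e^{-sQ}x)$. Then $\phi_s$ is supported in $B(0,2K)$, $0\le\phi_s\le e^{d\mu}$, and $\partial_s\phi_s=-\dv(\phi_sQx)$. By \eqref{eq:gauss}, \eqref{eq:inward} and $\|Q\|\le2\mu$,
\[
\frac{\mathrm d}{\mathrm ds}\int_\Omega\phi_s=-\int_{\partial\Omega}\phi_s\,\nu\cdot Qx\ \ge\ -4\mu Ke^{d\mu}\beta\ \ge\ -\frac1{8d}.
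\]
Integrate over $[0,1]$ and let $\phi$ tend to $1_E$ in $L^1$. This gives
\[
e^{d\mu}\vol\big(\Omega\cap e^{Q}E\big)\ge\vol(E)-\frac1{8d}\ge\frac1{8d}.
\]
Every $x\in e^QE$ satisfies $a\cdot x\ge e^{-\mu}/(4\sqrt d)\ge\kappa$, and $e^{-d\mu}/(8d)\ge\kappa$. This proves \eqref{eq:isob}.
\end{proof}

The three steps combine into the main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and $0<r<\ell<R$ there are $c,C>0$ such that the following holds for the MAS \eqref{eq:agent}, the target \eqref{eq:target} and the controller \eqref{eq:hop}, \eqref{eq:control}. Under C1--C3, properties P1 and P2 hold for all $n\ge1$, all $f\ge0$ and every behavior of the faulty agents. If in addition
\begin{equation}\label{eq:threshold}
f+1\le c\,n^{1-1/d},
\end{equation}
then P3 holds, so the healthy agents achieve resilient rigid-formation fencing.
\end{theorem}

\begin{proof}
Property P1 is part of Lemma~\ref{lem:safety}. All constants below depend only on $d,r,\ell,R$. In every cycle, the set $\Omega$ of \eqref{eq:omega} contains $n$ disjoint balls of radius $\ell/4$. Its volume $V$ therefore satisfies
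\[
c_2n\le V\le C_2n,\qquad c_2:=\omega(\ell/4)^d,\quad C_2:=\omega\rho^d .
\]
If the cycle begins at or after $T_f$, Lemma~\ref{lem:normal} allows us to apply Lemma~\ref{lem:iso} with $\beta=C_1(H+f+1)$.

For P2, take such a cycle after the last hop. Then $H=0$ and $X=\{e_i^*:i\in\cV\}$. If $\|e_i^*\|>K(C_2n)^{1/d}+\ell$, the ball $B(e_i^*,\ell/4)$ lies in $\Omega\setminus B(0,KV^{1/d})$. By \eqref{eq:isoa}, at most $c_2^{-1}\big(KC_1(f+1)\big)^{d/(d-1)}$ agents have this property. This gives P2.

For P3, put $c_3:=\kappa c_2^{1-1/d}/(2C_1)$ and suppose that $f+1\le c_3n^{1-1/d}$. Call a cycle \emph{quiet} if it begins at or after $T_f$ and $H\le c_3n^{1-1/d}$. In a quiet cycle $\beta\le\kappa V^{1-1/d}$, so \eqref{eq:isob} holds for every unit vector $a$. The set in \eqref{eq:isob} is covered by those balls $B(p,\rho)$, $p\in X$, for which
\[
a\cdot p\ge\kappa(c_2n)^{1/d}-\rho .
\]
There are thus at least $\kappa c_2n/C_2$ such anchors. During the cycle, each agent stays within $Mh+\eps$ of the anchor with which it began. Choose $n_0\ge1$ such that $\frac12\kappa(c_2n_0)^{1/d}\ge\rho+Mh+\eps$, and set
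\[
c:=\min\Big\{c_3,\ \frac{\kappa c_2}{C_2},\ \frac{\kappa c_2^{1/d}}2,\ \frac1{n_0}\Big\}.
\]
Condition \eqref{eq:threshold} forces $n\ge n_0$. Hence the target is fenced with depth $cn$ and margin $cn^{1/d}$ throughout every quiet cycle.

There are at most $nD/\eps$ hops in all. So at most $n^{1/d}D/(\eps c_3)$ of the cycles beginning at or after $T_f$ are not quiet. At most one further cycle meets $[T_f,\infty)$. Each cycle has length $M\tau$, and $D\ge\ell$. This proves P3.
\end{proof}

\begin{remark}
No detection of faults takes place, and the faulty agents need never settle. Since the fence has depth $cn$, it also survives the instantaneous loss of fewer than $cn$ of its members. On the other hand, we have not optimized the constants, and $c$ is exponentially small in $\ell/h$. For teams too small to satisfy \eqref{eq:threshold}, even with $f=0$, the theorem does not assert Claim~1).
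\end{remark}

\section{Worst-Case Examples}\label{sec:examples}

Two constructions show that the exponent in \eqref{eq:threshold} cannot be improved. The first uses only the space occupied by the faulty agents. The second uses only the limited sensing range, and is a geometric version of the classical cut argument for Byzantine faults \cite{dolev1982}.

\begin{theorem}\label{thm:lower}
There are $c',C'>0$, depending only on $d,r,\ell,R$, such that the following hold.
\begin{itemize}
\item[(a)] For every $n\ge1$ and $\lambda>0$, there are initial positions satisfying C1 and at most $C'n^{1-1/d}$ faulty agents, fixed relative to the target, with this property. Along any continuous motion satisfying Claim~4), the target stays at distance at least $\lambda$ from the convex hull of the healthy agents.

\item[(b)] Let $n$ be sufficiently large. Consider any deterministic controller in which agents sense, and possibly exchange messages with, only agents within distance $R$. Labels, memory and knowledge of the target are allowed. Suppose that a fault-free run with $(2d+1)n$ agents satisfies Claims 2) and 3). Then at any sufficiently late time $T$ one can remove some agents and make at most $C'n^{1-1/d}$ others faulty, leaving at least $n$ healthy, with the following effect. All remaining agents move exactly as in the fault-free run, and the target stays at distance at least $c'n^{1/d}$ from their convex hull for all $t\ge T$.
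\end{itemize}
\end{theorem}

\begin{proof}
(a) Place the healthy agents at $n$ points of a cubic grid of spacing $\ell$ inside a ball $B(o,s-\ell)$, where $s=O(n^{1/d})$ and $\|o\|\ge s+\lambda$. Then C1 holds. Let $Y$ be a maximal subset of the sphere $\partial B(o,s)$ with pairwise distances greater than $r$. The balls $B(y,r/2)$, $y\in Y$, are disjoint and lie in a shell of thickness $r$. Hence $\#Y=O(s^{d-1})=O(n^{1-1/d})$. By maximality, every point of the sphere is at distance at most $r$ from $Y$. Put a faulty agent at each point of $Y$. Initially each is at distance at least $\ell$ from every healthy agent. By Claim~4), no healthy agent ever reaches the sphere, so their relative positions and their convex hull remain in $B(o,s)$.

(b) The limits $e_i^*$ of the fault-free run are at least $r$ apart. Put $\lambda:=\frac r6(\omega n)^{1/d}$, and let $n$ be so large that $\lambda\ge4R$. Comparing volumes, the cube $[-\lambda,\lambda]^d$ contains at most $(3\lambda)^d/(\omega(r/2)^d)=n$ of the limits. So there is a signed coordinate vector $a$ such that $a\cdot e_i^*>\lambda$ for at least $n$ agents.

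The interval $(\lambda/2,\lambda]$ contains $\lfloor\lambda/(4R)\rfloor\ge\lambda/(8R)$ disjoint intervals of the form $(s-2R,s]$. One of them contains at most $8R(2d+1)n/\lambda=O(n^{1-1/d})$ of the numbers $a\cdot e_i^*$. Fix this $s$, and take $T$ so late that $\|e_i(t)-e_i^*\|<R/4$ for all $i$ and all $t\ge T$.

At time $T$, remove the agents with $a\cdot e_i^*\le s-2R$. Let those with $a\cdot e_i^*\in(s-2R,s]$ become faulty and repeat the motion and messages of the fault-free run. The others, at least $n$ in number, stay healthy. In the fault-free run, none of them is within $R$ of a removed agent at any time $t\ge T$. They therefore receive the same data in both runs and move in the same way. All remaining agents satisfy $a\cdot e_i(t)\ge\lambda/2-R/4\ge\lambda/4$ for $t\ge T$.
\end{proof}

Part (a) applies to every controller, including a centralized one that knows which agents are faulty. It also shows that $f$ faulty agents can detain a number of order $f^{d/(d-1)}$ of healthy agents arbitrarily far from the target, so the exponent in P2 is optimal. Together with Theorem~\ref{thm:main}, it settles Problem~1 up to constant factors.

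\begin{corollary}
Fix $d\ge2$, $0<r<\ell<R$ and a target model satisfying C2. Let $f^*(n)$ be the largest $f$ for which some controller achieves Claims 1)--4) for $n$ healthy agents, from every initial state satisfying C1 and against every fault behavior satisfying C3. Then
\[
f^*(n)=\Theta\big(n^{1-1/d}\big)\qquad\text{as }n\to\infty .
\]
\end{corollary}

The last example compares this with attraction and repulsion. In error coordinates, the closed loop of \cite{hu2023} has the form
\begin{equation}\label{eq:hzs}
\begin{gathered}
\dot\xi_i=(A_c\otimes I_d)\xi_i+(B_c\otimes I_d)\eta_i,\qquad e_i=(C_c\otimes I_d)\xi_i,\\
\eta_i=\sum_{y\in\cN_i}\alpha(\|e_i-y\|)\frac{e_i-y}{\|e_i-y\|},\qquad
\alpha(s)=\frac1{s-r}-\frac1{R-r}.
\end{gathered}
\end{equation}
Here $(A_c,B_c,C_c)$ is a single-input single-output system, $A_c$ is Hurwitz, and the static gain $g_0:=-C_cA_c^{-1}B_c$ is positive. In the notation of \cite{hu2023}, $g_0=k_5(k_3-s_1)/(k_3-s_1k_1)$.

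States supported on one coordinate axis remain on it. Hence, for any $n$, $\ell$ and $R$, one faulty agent placed between the target and a single file of healthy agents blocks them all. When the repulsion has short range, the faulty agent can make this obstruction stable.

\begin{proposition}\label{prop:one}
Let $R\le2r$, and consider \eqref{eq:hzs} with $A_c$ Hurwitz and $g_0>0$. For every $n$ there is a nonempty open set of collision-free initial states $(\xi_1,\dots,\xi_n)$ from which one faulty agent, holding station on $[0,\infty)$, keeps the target at distance more than $R$ from the convex hull of the healthy agents for all time.
\end{proposition}

\begin{proof}
The function $\alpha$ maps $(r,R)$ bijectively onto $(0,\infty)$. Put $\lambda_n:=(n+1)R$ and, for $i=n,\dots,1$,
\[
\delta_i:=\alpha^{-1}\Big(g_0^{-1}\sum_{j\ge i}\lambda_j\Big)\in(r,R),\qquad \lambda_{i-1}:=\lambda_i-\delta_i .
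\]
Then $\lambda_0>R$. On the first coordinate axis, place the faulty agent at $\lambda_0$ and healthy agent $i$ at $\lambda_i$. Since $R\le2r$, only consecutive agents interact near this configuration. By construction $g_0\eta_i=e_i$, so $\xi_i=-(A_c^{-1}B_c\otimes I_d)\eta_i$ is an equilibrium of \eqref{eq:hzs}.

Regard the displacement of the faulty agent as an input. The linearization splits into $d$ systems, one for each coordinate, of the form
\[
\dot{\tilde\xi}=(I_n\otimes A_c+\Lambda\otimes B_cC_c)\tilde\xi+\beta_1\big([1,0,\dots,0]^{\sf T}\otimes B_c\big)\tilde y .
\]
The matrix $\Lambda$ is symmetric and tridiagonal with $\Lambda_{i-1,i}=\beta_i$. Here $\beta_i=-\alpha'(\delta_i)$ for the first coordinate and $\beta_i=-\alpha(\delta_i)/\delta_i$ for the others, so every $\beta_i$ is nonzero.

We check stabilizability by the Hautus test. Let the row vector $\psi=(\psi_1,\dots,\psi_n)$ satisfy the left eigenvector equation for some $s$ with $\operatorname{Re}s\ge0$, together with $\psi_1B_c=0$. Put $w_i:=\psi_iB_c$. Then
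\[
\psi_i=(\Lambda w)_i\,C_c(sI-A_c)^{-1},\qquad\text{so}\qquad w=\big(C_c(sI-A_c)^{-1}B_c\big)\Lambda w .
\]
If the scalar factor vanishes, then $w=0$. Otherwise $\Lambda w$ is a multiple of $w$, and $w_1=0$ gives successively $w_2=\dots=w_n=0$. In both cases $\psi=0$.

A linear state feedback for the position of the faulty agent therefore makes the linearization Hurwitz, and the equilibrium locally exponentially stable \cite{khalil}. From a small enough neighborhood of it, all agents, including the faulty one, stay as close as desired to their equilibrium positions. The assertion follows because $\lambda_i>R$ for all $i$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For second-order agents that share a frame and a clock, know the target's position and model, and start with a fixed clearance, the number of Byzantine agents that a fence of $n$ healthy agents can tolerate is of order $n^{1-1/d}$. A label-free controller with short-range sensing and no communication attains this order, converges to a rigid formation, and avoids collisions in the sense of Definition~\ref{def:fence}. Labels, communication and knowledge of the faulty agents can improve only the constant. It remains open to find the sharp constant and the optimal bound on the unfenced time, and to decide whether the common clock and the fixed clearance are needed.

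\begin{thebibliography}{99}

\bibitem{chen2010}
F.~Chen, W.~Ren, and Y.~Cao, ``Surrounding control in cooperative agent networks,'' \emph{Systems \& Control Letters}, vol.~59, 2010.

\bibitem{chen2019}
Z.~Chen, ``A cooperative target-fencing protocol of multiple vehicles,'' \emph{Automatica}, vol.~107, 2019.

\bibitem{kou2022}
L.~Kou, Z.~Chen, and J.~Xiang, ``Cooperative fencing control of multiple vehicles for a moving target with an unknown velocity,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, 2022.

\bibitem{hu2023}
B.-B.~Hu, H.-T.~Zhang, and Y.~Shi, ``Cooperative label-free moving target fencing for second-order multi-agent systems with rigid formation,'' \emph{Automatica}, vol.~148, 2023. arXiv:2311.00978.

\bibitem{pan2024}
Z.~Pan and B.~M.~Chen, ``Cooperative target fencing of multiple vehicles for a general target with connectivity preservation and collision avoidance,'' \emph{Journal of Systems Science and Complexity}, 2024. doi:10.1007/s11424-024-3428-1.

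\bibitem{lcss}
``Distributed label-free fencing of second-order multi-agent systems for a moving target with an unknown time-varying acceleration,'' \emph{IEEE Control Systems Letters}, pp.~38--43.

\bibitem{hu2024}
B.-B.~Hu, Y.~Zhou, H.~Wei, Y.~Wang, and C.~Lv, ``Ordering-flexible multi-robot coordination for moving target convoying using long-term task execution,'' arXiv:2401.06439, 2024.

\bibitem{petruzziello2026}
L.~Petruzziello, C.~Fioravanti, and G.~Oliva, ``Distributed containment of a compromised agent through repulsive cages,'' arXiv:2607.01230, 2026.

\bibitem{leblanc2013}
H.~J.~LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~31, 2013.

\bibitem{agmon2006}
N.~Agmon and D.~Peleg, ``Fault-tolerant gathering algorithms for autonomous mobile robots,'' \emph{SIAM Journal on Computing}, vol.~36, 2006.

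\bibitem{bouzid2009}
Z.~Bouzid, M.~Potop-Butucaru, and S.~Tixeuil, ``Optimal Byzantine resilient convergence in oblivious robot networks,'' arXiv:0905.3967, 2009.

\bibitem{frei2026}
F.~Frei, Y.~Sudo, and K.~Wada, ``Byzantine resilience of robot gathering under round-robin scheduling,'' arXiv:2611.22631, 2026.

\bibitem{kahle2012}
M.~Kahle, ``Sparse locally-jammed disk packings,'' \emph{Annals of Combinatorics}, vol.~16, 2012. arXiv:0908.1830.

\bibitem{bennett1972}
C.~H.~Bennett, ``Serially deposited amorphous aggregates of hard spheres,'' \emph{Journal of Applied Physics}, vol.~43, 1972.

\bibitem{edelsbrunner1983}
H.~Edelsbrunner, D.~G.~Kirkpatrick, and R.~Seidel, ``On the shape of a set of points in the plane,'' \emph{IEEE Transactions on Information Theory}, vol.~29, 1983.

\bibitem{tee2009}
K.~P.~Tee, S.~S.~Ge, and E.~H.~Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, 2009.

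\bibitem{evans}
L.~C.~Evans and R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, revised ed. CRC Press, 2015.

\bibitem{khalil}
H.~K.~Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{dolev1982}
D.~Dolev, ``The Byzantine generals strike again,'' \emph{Journal of Algorithms}, vol.~3, 1982.

\end{thebibliography}

\end{document}
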